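\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[inline]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\Hs}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Qbb}{\mathbb Q}
\newcommand{\Normal}{\mathcal N}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Sharp confidence bounds for vector-valued kernel ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

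\begin{document}
\maketitle

\begin{abstract}
We determine how wide a confidence tube around vector-valued kernel ridge regression (KRR) must be when the covariates are chosen online.
In the time-uniform bound of Massiani et al., and in the more recent one of Oliveira, the squared width grows like the \emph{product} $\nu\gamma$ of the effective dimension of the noise and the log-determinant of the design.
For diagonal kernels, we replace this product by an explicit quantity of the order of the \emph{sum} $\nu+\gamma$.
An adaptive design in the plane attains the new bound up to a factor $1+o(1)$ as $\gamma\to\infty$, uniformly in the noise dimension, the norm of the target, and the confidence level.
For uniform-block-diagonal kernels, we identify the optimal order for every block size.
We also give a bound for arbitrary operator-valued kernels that is never larger than either of the two earlier ones.
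The noise may depend on the covariate, and need not have a trace-class variance proxy if it is bounded.
This yields anytime-valid conditional two-sample tests that make no assumption on the tails of the measurements.
\end{abstract}

\section{Introduction and related work}

Predicting a vector, a curve, or a whole distribution from a covariate is a routine task in system identification, reinforcement learning, and conditional testing.
Kernel ridge regression (KRR) treats all these outputs alike.
Its users often need a tube around the estimate that contains the regression function at all covariates and all times, even when each covariate is picked in view of earlier measurements.
The standard tube has radius $\beta_n\sigma_n(x)$, where $\sigma_n$ is a Gaussian process posterior standard deviation.
The question is how small the multiplier $\beta_n$ can be.

Extending results for scalar outputs \cite{Abb} and trace-class kernels \cite{CG}, Massiani et al.\ \cite[Theorem 4.3]{MFHST} show that for uniform-block-diagonal (UBD) kernels one may take
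\begin{equation}\label{eq:old}
\beta_n=S+\frac{\rho}{\sqrt\lambda}\sqrt{\nu\,(\gamma_n+\ell)},\qquad \ell:=2\ln\frac1\delta .
\end{equation}
Here, $S$ bounds the norm of the target, $\lambda$ is the regularization coefficient, $\gamma_n$ is the log-determinant of the design, and $\delta$ is the error probability.
The numbers $\rho^2$ and $\nu\rho^2$ are the norm and the trace of a variance proxy of the noise, so $\nu$ is an effective output dimension.
Oliveira \cite{Oli} recently removed the UBD assumption, and his inequality turns $\nu\ell$ into $\ell$.
Three issues remain:
\begin{enumerate*}[label=(\roman*)]
\item both results pay at least $\nu\gamma_n$ in the setting of \eqref{eq:old};
\item for diagonal kernels, both need a trace-class variance proxy, which the embedded data of a two-sample test may lack even when the measurements are Gaussian (Remark~\ref{rem:fail}); and
\item neither comes with a lower bound.
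\end{enumerate*}

We address all three.
For a diagonal kernel, which is the choice behind conditional mean embeddings, the best multiplier is given to first order by
\begin{equation}\label{eq:answer}
\psi_\nu\!\left(\frac{\lambda\beta_n^2}{\rho^2}\right)=\psi_\nu\!\left(\frac{\lambda S^2}{\rho^2}\right)+\gamma_n+\ell ,
\end{equation}
where $\psi_\nu/2$ is the upper-tail rate function of the chi-square law with $\nu$ degrees of freedom.
In particular, $\beta_n^2$ has order $S^2+\rho^2(\nu+\gamma_n+\ell)/\lambda$.

The gain comes from viewing the normalized error as an operator.
The earlier bounds control its Hilbert--Schmidt norm, whereas the tube only depends on its operator norm.
With finitely many outputs, covering arguments exploit the same observation \cite{SR,Zie}, at the price of the ambient dimension and of lossy constants.
We use instead a radial potential that compares the noise with a Gaussian vector of possibly fractional dimension $\nu$, and that remains compatible with the method of mixtures \cite{dlP,Abb}.

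\paragraph{Contributions and outline}
\begin{enumerate}[nosep]
\item We prove dimension-free, time-uniform bounds in which $\nu$ and $\gamma_n$ add, and a bound that holds for every kernel (Theorem~\ref{thm:main}).
\item We show that the bound for diagonal kernels is asymptotically exact, constants included (Theorem~\ref{thm:sharp}), and that the bounds for UBD kernels have optimal order (Proposition~\ref{prop:order}).
\item We derive a conditional two-sample test without tail assumptions (Theorem~\ref{thm:test}).
\end{enumerate}
Appendix~\ref{app:connections} compares these results with the literature and credits the ingredients of the proofs.
The upper bounds are proved in Appendix~\ref{app:upper}, and the lower bounds in Appendix~\ref{app:lower}.

\section{Preliminaries and notation}\label{sec:prelim}

All Hilbert spaces, including reproducing kernel Hilbert spaces (RKHSs), are real and separable.
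All kernels and functions of the covariate are measurable.
For operators, $\norm\cdot$ is the operator norm, $\norm\cdot_2$ the Hilbert--Schmidt norm, and $\det$ the Fredholm determinant.
We write $\norm g_A^2=\ip{Ag,g}$, and $\norm U_{(m)}^2$ for the sum of the $m$ largest squared singular values of $U$.
A tensor product $\mathcal E\otimes\V$ is identified with the Hilbert--Schmidt operators from $\V$ to $\mathcal E$, so that $B\otimes I$ acts as left multiplication by $B$.

For $\nu>0$ and $y\ge0$, let
\begin{equation}\label{eq:psi}
\psi_\nu(y)=\sup_{0\le\theta<1}\{\theta y+\nu\ln(1-\theta)\}
=\begin{cases}y-\nu-\nu\ln(y/\nu),&y\ge\nu,\\0,&y\le\nu.\end{cases}
\end{equation}
This function is convex and $1$-Lipschitz, with derivative $(1-\nu/y)_+$.
Let $q_\nu$ be the inverse of its restriction to $[\nu,\infty)$.
Since $0\le\ln(1+a+a^2/2)\le a$ for $a\ge0$, we have the familiar estimates (cf.\ \cite{LM})
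\begin{equation}\label{eq:q}
\nu+t\le q_\nu(t)\le\nu+\sqrt{2\nu t}+t\le2(\nu+t),\qquad t\ge0.
\end{equation}

\paragraph{Markov kernels, transition pairs}
Let $p$ be a Markov kernel from a measurable space $\X$ to a Hilbert space $\G$, with first moment $f(x)=\int y\,p(\mathrm dy,x)$.
Following \cite{MFHST}, we call $(X_n,Y_n)_{n\ge1}$ a \emph{process of transition pairs} of $p$ if $Y_n$ has law $p(\cdot,X_n)$ given $X_1,\dots,X_n$ and $Y_1,\dots,Y_{n-1}$.
The covariates may thus depend on the past in any way.

\paragraph{Kernel ridge regression}
Let $\Hs_K$ be a $\G$-valued RKHS with evaluation operators $L_x$ and kernel $K(x,x')=L_xL_{x'}^*$.
For $\lambda>0$, let $A_n=\lambda I+\sum_{i\le n}L_{X_i}^*L_{X_i}$.
The KRR estimate is $f_n=A_n^{-1}\sum_{i\le n}L_{X_i}^*Y_i$.
With $X_{:n}=(X_1,\dots,X_n)$, the posterior covariance is
\[
\Sigma_n(x)=K(x,x)-K(x,X_{:n})\big(K(X_{:n},X_{:n})+\lambda I\big)^{-1}K(X_{:n},x)=\lambda L_xA_n^{-1}L_x^*,
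\]
and $\sigma_n(x)=\norm{\Sigma_n(x)}^{1/2}$.

The kernel is \emph{UBD} \cite{MFHST} if, up to a unitary map, $\G=\tilde\G\otimes\V$ and $K=K_0\otimes I$ for a kernel $K_0$ with output space $\tilde\G$.
Then $\Hs_K=\Hs_{K_0}\otimes\V$ and $L_x=\tilde L_x\otimes I$, where $\tilde L_x$ is the evaluation operator of $\Hs_{K_0}$ \cite[Appendix E]{MFHST}.
We call $m=\dim\tilde\G$ the \emph{block size}.
\emph{Diagonal} kernels $K=k\cdot I$ are those with $m=1$.
When $K_0$ takes trace-class values, we set
\[
\gamma_n=\ln\det\big(I+\lambda^{-1}K_0(X_{:n},X_{:n})\big).
\]

\paragraph{Subgaussianity, type of the noise}
A law on $\G$ is \emph{$R$-subgaussian} if a variable $Y$ with this law satisfies $\E\exp\ip{g,Y-\E Y}\le\exp(\frac12\norm g_R^2)$ for all $g\in\G$.\footnote{This is the normalization used in the proofs of \cite{MFHST}.}
Our arguments see the noise only through the following inequality.
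A \emph{weight} is a self-adjoint operator $H\succeq0$ with $\norm H<1$.

\begin{definition}\label{def:noise}
Let $\rho>0$.
The Markov kernel $p$ has \emph{cost} $c$ at scale $\rho$ if, for all $x\in\X$, $g\in\G$, and weights $H$, the variable $\xi=(Y-f(x))/\rho$ with $Y\sim p(\cdot,x)$ satisfies
\begin{equation}\label{eq:mgf}
\E\exp\Big(\ip{g,\xi}+\tfrac12\norm\xi_H^2\Big)\le\exp\Big(\tfrac12\norm g^2_{(I-H)^{-1}}+\tfrac12c(x,H)\Big).
\end{equation}
Here, $c$ is measurable with values in $[0,\infty]$.
Given a factorization $\G=\tilde\G\otimes\V$ and $\nu>0$, we say that $p$ has \emph{type $(\rho,\nu)$} if one can take $c(x,H_0\otimes I)=-\nu\ln\det(I-H_0)$ for all trace-class weights $H_0$ on $\tilde\G$.
\end{definition}

For a UBD kernel, the type always refers to the factorization of that kernel.

\begin{lemma}\label{lem:noise}
Assume that $p(\cdot,x)$ is $R_x$-subgaussian with $\norm{R_x}\le\rho^2$, for all $x\in\X$.
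\begin{enumerate}[label=(\alph*),nosep]
\item The function $c(x,H)=-\ln\det(I-\rho^{-2}R_x^{1/2}HR_x^{1/2})$, set to $\infty$ outside the trace class, is a cost.
If $R_x=I\otimes R_x'$ with $\tr R'_x\le\nu\rho^2$ for all $x$, then $p$ has type $(\rho,\nu)$.
\item Assume that, for each $x$, either $\tr R_x\le\nu\rho^2$ or $p(\cdot,x)$ is supported in some ball of radius $\rho\sqrt\nu$.
Then $c(x,H)=-\nu\ln(1-\norm H)$ is a cost, and $p$ has type $(\rho,\nu)$ for every factorization.
\end{enumerate}
\end{lemma}

The noise assumption behind \eqref{eq:old} is that of (a) with $R_x'=R'$ independent of $x$, where $\rho^2=\norm{R'}$ and $\nu=\tr R'/\norm{R'}\ge1$.

\section{Confidence bounds and conditional tests}

We first state the upper bounds, then show that they cannot be improved, and finally apply them to testing.

\subsection{Confidence bounds for vector-valued KRR}

\begin{theorem}\label{thm:main}
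Let $(X_n,Y_n)_n$ be a process of transition pairs of $p$, and assume that $f\in\Hs_K$ with $\norm f_K\le S$.
Let $\lambda,\rho>0$ and $\delta\in(0,1)$, and set $\ell=2\ln(1/\delta)$ and $s=\lambda S^2/\rho^2$.
Consider any one of the following cases.
\begin{enumerate}
\item\label{c:diag} The kernel is diagonal, $p$ has type $(\rho,\nu)$, and
\begin{equation}\label{eq:beta1}
\beta_n=\frac\rho{\sqrt\lambda}\sqrt{q_\nu\big(\psi_\nu(s)+\gamma_n+\ell+1+\ln(1+s)\big)}.
\end{equation}
\item\label{c:block} The kernel is UBD with block size $m<\infty$, $p$ has type $(\rho,\nu)$, and
\begin{equation}\label{eq:beta2}
\beta_n=S+\frac\rho{\sqrt\lambda}\sqrt{q_{m\nu}(m\gamma_n+\ell)}.
\end{equation}
If $m=1$, the assumption on $f$ can be weakened to $\ip{g,f(\cdot)}\in\Hs_k$ and $\norm{\ip{g,f(\cdot)}}_k\le S\norm g$ for all $g\in\G$.
\item\label{c:any} The kernel is arbitrary, $p$ has cost $c$ at scale $\rho$, the sums $\Gamma_n=\sum_{i\le n}c\big(X_i,\lambda^{-1}\Sigma_i(X_i)\big)$ are finite, and
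\begin{equation}\label{eq:beta3}
\beta_n=\sqrt{S^2+\frac{\rho^2}\lambda(\Gamma_n+\ell)}.
\end{equation}
One can take $\Gamma_n=\nu\gamma_n$ if $K$ is UBD with trace-class $K_0$ and $p$ has type $(\rho,\nu)$.
Under Lemma~\ref{lem:noise}(b), one can take $\Gamma_n=\nu\sum_{i\le n}\ln(1+\sigma_{i-1}^2(X_i)/\lambda)$ for every $K$.
\end{enumerate}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:tube}
\norm{f_n(x)-f(x)}\le\beta_n\,\sigma_n(x)\qquad\text{for all }n\ge1\text{ and }x\in\X.
\end{equation}
If the pairs are independent in Case~\ref{c:block}, then \eqref{eq:tube} restricted to any fixed time $N$ also holds with
\begin{equation}\label{eq:beta4}
\beta_N=S+\frac\rho{\sqrt\lambda}\sqrt{2\,q_{m\nu}(md_N+\ell)},
\end{equation}
where $d_N=\tr[\mathbf K(\mathbf K+\lambda I)^{-1}]$ and $\mathbf K=K_0(X_{:N},X_{:N})$.
\end{theorem}

Cases~\ref{c:diag} and~\ref{c:block} carry the main improvement.
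For a diagonal kernel, \eqref{eq:q} and \eqref{eq:beta2} give
\[
\beta_n\le S+\frac\rho{\sqrt\lambda}\Big(\sqrt{\gamma_n+\ell}+\sqrt\nu\Big).
\]
This is the scalar multiplier of \cite{Abb} plus a term that depends on neither the data nor the confidence level.
For example, if $\nu=\gamma_n=100$ and $\delta=0.05$, the quantity under the square root drops from about $10{,}600$ in \eqref{eq:old} to about $323$ in \eqref{eq:beta2}.

Case~\ref{c:any} applies whenever \eqref{eq:old} does and is never larger, since $\nu\ge1$ there.
Cases can be combined by splitting $\delta$.
For $\nu>1$, spending $\delta^\nu$ on Case~\ref{c:any} and the rest on Case~\ref{c:diag} or~\ref{c:block} gives a minimum that still never exceeds \eqref{eq:old}.

\subsection{Optimality}

The next result shows that the function $q_\nu$, and the way $S$ enters \eqref{eq:beta1}, are intrinsic to the problem.

\begin{theorem}\label{thm:sharp}
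For every $\varepsilon\in(0,1)$, there is $\gamma(\varepsilon)$ such that the following holds for all $\gamma\ge\gamma(\varepsilon)$, all integers $\nu\ge1$, and all $S\ge0$, $\lambda,\rho>0$, and $\delta\in(0,\frac12]$.
Let $\X$ be the unit disc of $\R^2$, $\G=\R^\nu$, and $K(x,x')=\ip{x,x'}I$.
There exist $f\in\Hs_K$ with $\norm f_K=S$, a process of transition pairs of $p(\cdot,x)=\Normal(f(x),\rho^2I)$, and a deterministic time $N$ such that $\gamma_N=\gamma$ almost surely and, with $\beta_N$ as in \eqref{eq:beta1},
\[
\Pbb\big[\exists x\in\X,\ \norm{f_N(x)-f(x)}>(1-\varepsilon)\beta_N\,\sigma_N(x)\big]>\delta.
\]
\end{theorem}

This noise has type $(\rho,\nu)$.
Hence, no valid multiplier that is a function of $(\gamma_n,\nu,S,\lambda,\rho,\delta)$ improves on \eqref{eq:beta1} by a constant factor for large $\gamma_n$, however the other parameters scale.
This remains true if validity is only required at a single time.
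For instance, when $\gamma_n=\nu$ is large and $s$ and $\ell$ are fixed, the best value of $\lambda\beta_n^2/\rho^2$ is asymptotic to $q_\nu(\nu)\approx3.146\,\nu$.

For larger blocks, the smaller of \eqref{eq:beta2} and \eqref{eq:beta3} has the right order.

\begin{proposition}\label{prop:order}
There is a universal $c_0>0$ with the following property.
Let $m,\nu\ge1$ be integers, $\gamma\ge1$, $S\ge0$, $\lambda,\rho>0$, and $\delta\in(0,\frac12]$.
There exist a UBD kernel with block size $m$, a target of norm $S$, Gaussian noise of type $(\rho,\nu)$, and deterministic covariates with $\gamma_N=\gamma$ such that any number $\beta_N$ for which \eqref{eq:tube} holds at time $N$ with probability at least $1-\delta$ satisfies
\[
\beta_N^2\ge c_0\Big(S^2+\frac{\rho^2}\lambda\big[\min\{\nu\gamma,\ m(\nu+\gamma)\}+\ell\big]\Big).
\]
\end{proposition}

Block structure is therefore not needed for a bound like \eqref{eq:old}, by Case~\ref{c:any}.
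Its role is that small blocks allow the product to become a sum.

\subsection{Application to testing}

Let $p_1,p_2$ be Markov kernels from $\X$ to a measurable space $\mathcal Z$.
Let $\kappa$ be a scalar kernel on $\mathcal Z$ with values in $[0,1]$, such as a Gaussian kernel.
For $j\in\{1,2\}$, let $f^{(j)}(x)=\int\kappa(\cdot,z)\,p_j(\mathrm dz,x)\in\Hs_\kappa$.
As in \cite{MFHST}, we test the hypotheses $H_0(x):f^{(1)}(x)=f^{(2)}(x)$, which state equality of the two conditional laws at $x$ if $\kappa$ is characteristic.
Given a process of transition pairs $(X_n,Z_n)_n$ of $p_j$, we run KRR with kernel $k\cdot I$ on the outputs $Y_n=\kappa(\cdot,Z_n)$, and mark the resulting quantities with the superscript $(j)$.

\begin{theorem}\label{thm:test}
For $j\in\{1,2\}$ and all $g\in\Hs_\kappa$, assume that $x\mapsto\int g(z)\,p_j(\mathrm dz,x)$ lies in $\Hs_k$ and has norm at most $S_j\norm g$.
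Let $\alpha_j\in(0,1)$ and
\[
B^{(j)}_n(x)=\Big(S_j+\sqrt{q_2\big(\gamma_n^{(j)}+2\ln(1/\alpha_j)\big)/(2\lambda)}\Big)\,\sigma^{(j)}_n(x).
\]
Reject $H_0(x)$ at sample sizes $(n_1,n_2)$ if $\norm{f^{(1)}_{n_1}(x)-f^{(2)}_{n_2}(x)}>B^{(1)}_{n_1}(x)+B^{(2)}_{n_2}(x)$.
With probability at least $1-\alpha_1-\alpha_2$, simultaneously for all $(x,n_1,n_2)$, no true hypothesis is rejected, and $H_0(x)$ is rejected whenever $\norm{f^{(1)}(x)-f^{(2)}(x)}$ exceeds twice the threshold.
\end{theorem}
\begin{proof}
The points $\kappa(\cdot,z)$ lie in the unit ball, at mutual distances at most $\sqrt2$.
By Hoeffding's lemma, any law on them is $\frac12I$-subgaussian.
The embedded Markov kernels thus have type $(1/\sqrt2,2)$ by Lemma~\ref{lem:noise}(b).
Apply Case~\ref{c:block} of Theorem~\ref{thm:main} to each sample.
A union bound and the triangle inequality conclude, as in \cite[Theorem 4.2]{MFHST}.
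\end{proof}

The theorem only asks that the conditional expectation operator from $\Hs_\kappa$ to $\Hs_k$ be bounded, whereas \cite{MFHST} needs it to be Hilbert--Schmidt.
It also covers basic examples that a trace-class variance proxy excludes.

\begin{remark}\label{rem:fail}
Let $Z\sim\Normal(0,I)$ in $\R^2$ and $\kappa(z,z')=e^{-|z-z'|^2}$, and suppose that $Y=\kappa(\cdot,Z)$ is $R$-subgaussian.
The functions $g_j=\kappa(\cdot,j)$, $j\in\mathbb Z^2$, have a Gram matrix with bounded row sums, so $\sum_j\norm{g_j}_R^2\le C\tr R$ for some finite $C$.
For large $|j|$,
\[
e^{-|j|^2}\le\Pbb\big[|Z-j|\le\tfrac12\big]\le\Pbb\big[\ip{g_j,Y-\E Y}\ge\tfrac12\big]\le\exp\big(-1/(8\norm{g_j}_R^2)\big).
\]
Thus $\norm{g_j}_R^2\ge1/(8|j|^2)$, which forces $\tr R=\infty$.
\end{remark}

\section{Conclusion}

For diagonal kernels under online sampling, the worst-case width of the KRR confidence tube is described by \eqref{eq:answer}: the target norm, the log-determinant, and the confidence level add up on the scale of a chi-square rate function.
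For UBD kernels with larger blocks, we have found the order of the width, and the exact constant remains open.
The lower bounds concern tubes centered at the KRR estimate and are worst-case over kernels and designs.
They leave room for gains from other estimators, particular kernels, or restricted sampling rules.

\appendix

\section{Connections between Theorem~\ref{thm:main} and earlier bounds}\label{app:connections}

\paragraph{Hilbert-valued noise}
The closest result after \cite{MFHST} is that of Oliveira \cite[Theorems 3.1 and 4.1]{Oli}, which already allows predictable variance proxies and bounded target operators.
Under the assumption of Lemma~\ref{lem:noise}, let $B_i=\rho^{-1}R_{X_i}^{1/2}L_{X_i}$ and $W_n=\sum_{i\le n}B_i^*B_i$.
If $W_n$ is of trace class, his inequality yields the multiplier
\begin{equation}\label{eq:oli}
S+\frac\rho{\sqrt\lambda}\sqrt{\ln\det(I+W_n/\lambda)+\ell}.
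\end{equation}
Since $\lambda I+W_i\preceq A_i$, the cost of Lemma~\ref{lem:noise}(a) satisfies
\[
\Gamma_n=-\sum_{i\le n}\ln\det(I-B_iA_i^{-1}B_i^*)\le-\sum_{i\le n}\ln\det\big(I-B_i(\lambda I+W_i)^{-1}B_i^*\big)=\ln\det(I+W_n/\lambda),
\]
where the last sum telescopes by \eqref{eq:det} below.
So \eqref{eq:beta3} never exceeds \eqref{eq:oli}.
In the setting of \eqref{eq:old}, the inequality $\ln(1+rt)\ge r\ln(1+t)$ for $r\in[0,1]$ shows that the log-determinant in \eqref{eq:oli} is at least $\nu\gamma_n$.
Cases~\ref{c:diag} and~\ref{c:block} therefore improve on \eqref{eq:oli} by an unbounded factor.

For bounded embeddings, Chowdhury and Oliveira \cite[Theorem 1]{CO} obtain a squared noise term of order $\gamma_n\ln(n/\delta)$, against $1+\gamma_n+\ln(1/\delta)$ in Theorem~\ref{thm:test}.
Janz \cite{Jan} proves Bennett inequalities for Hilbert-valued martingales with bounded increments.
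They adapt to the true covariance, which our bounds do not, but applied to KRR they again control the Hilbert--Schmidt norm.
For independent pairs and diagonal kernels, the fixed-time case of \cite[Theorem 4.3]{MFHST} has the product $\nu d_N$ under the square root, where \eqref{eq:beta4} has at most $4(\nu+d_N+\ell)$.
This is a gain when $\nu$ and $d_N$ are both large, though not for all parameter values.

\paragraph{Finitely many outputs}
Covering the output sphere bounds the squared operator norm by a constant times $\gamma_n+\dim\G+\ell$; see \cite{SR} and \cite[Section 4]{Zie}.
Theorem~\ref{thm:main} replaces $\dim\G$ by $\nu$, even if the dominant noise directions change with the covariate, and has sharp constants.

\paragraph{Lower bounds and ingredients}
For scalar outputs, Lattimore \cite{Lat} showed that the cost of adaptive covariates is unavoidable in order of magnitude; see also \cite{CQRZ}.
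Our design shares with his the idea of steering the covariates by the past noise.
Theorem~\ref{thm:sharp} concerns KRR only, but it gives the exact constant and the joint dependence on all parameters.

Lemma~\ref{lem:noise}(a) uses the Gaussian linearization of \cite{HKZ,MS}.
Lemma~\ref{lem:step} is an exponential form of the least squares recursion of \cite{LW}.
Treating the bias jointly with the noise, as in \eqref{eq:beta3}, appears in \cite{FR,Sim}.
Radial potentials for vector-valued martingales go back at least to \cite{Pin}, and truncated Gaussian mixtures are used in \cite{WWR,MFHST}.
The new elements are the potential \eqref{eq:F}, its use inside the mixture, and the matching construction of Appendix~\ref{app:lower}.

\section{Self-normalized bounds in vector-valued least squares}\label{app:upper}

\subsection{Setup and goal}

Let $(\F_n)_{n\ge0}$ be a filtration and $\Hs$ a Hilbert space.
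For $n\ge1$, let $L_n:\Hs\to\G$ be an $\F_{n-1}$-measurable bounded operator, and let $\xi_n\in\G$ be $\F_n$-measurable.
We assume that the regular conditional law of $\xi_n$ given $\F_{n-1}$ satisfies \eqref{eq:mgf} with an $\F_{n-1}$-measurable cost $c_n(H)$.
For a deterministic $M_0\in\Hs$, define
\[
M_n=M_0+\sum_{i\le n}L_i^*\xi_i,\qquad A_n=\lambda I+\sum_{i\le n}L_i^*L_i,\qquad U_n=A_n^{-1/2}M_n .
\]
We seek time-uniform bounds on $U_n$.

\paragraph{Proof summary}
After proving Lemma~\ref{lem:noise}, we turn \eqref{eq:mgf} into a one-step inequality and use it twice.
Applied to $A_n$, it bounds the Hilbert norm of $U_n$.
Applied to an auxiliary $m\times m$ matrix, over which we then minimize, it produces a potential with two properties.
The potential grows no faster than the exponential of a scalar subgaussian martingale, and it dominates such exponentials in all output directions at once, up to a factor depending on $\nu$.
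A single Gaussian mixture then controls the top singular values of $U_n$.

\subsection{Proof of Lemma~\ref{lem:noise}}

We rescale so that $\rho=1$ and drop $x$ from the notation.
The map $(a,z)\mapsto(I-H)^{1/2}a+H^{1/2}z$ has norm one, since composing it with its adjoint gives $I$.
Thus,
\begin{equation}\label{eq:coiso}
\norm{g+H^{1/2}z}^2\le\norm g_{(I-H)^{-1}}^2+\norm z^2,\qquad g,z\in\G.
\end{equation}

(a) Suppose first that $H$ has finite rank, and let $\zeta$ be a standard Gaussian vector on its range, independent of $\xi$.
The left-hand side of \eqref{eq:mgf} equals $\E\exp\ip{g+H^{1/2}\zeta,\xi}$, which is at most
\[
\E\exp\Big(\tfrac12\norm{g+H^{1/2}\zeta}_R^2\Big)=\det(I-R^{1/2}HR^{1/2})^{-1/2}\exp\Big(\tfrac12\max_z\big\{\norm{g+H^{1/2}z}_R^2-\norm z^2\big\}\Big).
\]
Since $R\preceq I$, \eqref{eq:coiso} bounds the maximum by $\norm g^2_{(I-H)^{-1}}$.
For general $H$, apply this to $H^{1/2}P_dH^{1/2}\preceq H$, where $P_d\uparrow I$ are finite-rank orthogonal projections.
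The bound is monotone in the weight, so monotone convergence concludes.

If $R=I\otimes R'$ and $H=H_0\otimes I$, the eigenvalues of $R^{1/2}HR^{1/2}$ are the products of those of $H_0$ and $R'$.
The claim on the type then follows from the convexity inequality
\begin{equation}\label{eq:convex}
-\ln(1-rt)\le-r\ln(1-t),\qquad r\in[0,1],\ t\in[0,1).
\end{equation}

(b) If $\tr R\le\nu$, combine (a) with $R^{1/2}HR^{1/2}\preceq\norm HR$ and \eqref{eq:convex}.
Otherwise, there is a deterministic $\mu\in\G$ with $\norm{\xi+\mu}^2\le\nu$ almost surely, so that $\norm\xi_H^2\le\nu\norm H-2\ip{H\mu,\xi}-\norm\mu_H^2$.
The left-hand side of \eqref{eq:mgf} is then at most
\[
\exp\Big(\tfrac12\nu\norm H-\tfrac12\norm\mu_H^2+\tfrac12\norm{g-H\mu}^2\Big).
\]
Now use \eqref{eq:coiso} with $z=-H^{1/2}\mu$, and $\norm H\le-\ln(1-\norm H)$.
The claim on the type holds because $\det(I-H_0)\le1-\norm{H_0}$. \qed

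\subsection{Noise bound for arbitrary sampling operators}

Let $A$ be bounded, positive, and boundedly invertible, and let $L$ be a bounded operator into $\G$.
Set $A_+=A+L^*L$ and $H=LA_+^{-1}L^*$.
By Woodbury's identity, $H$ is a weight and
\begin{equation}\label{eq:wood}
(I-H)^{-1}=I+LA^{-1}L^*,\qquad A^{-1}=A_+^{-1}+A_+^{-1}L^*(I-H)^{-1}LA_+^{-1}.
\end{equation}
If $L$ is Hilbert--Schmidt, the first identity gives
\begin{equation}\label{eq:det}
\det(I-H)^{-1}=\det(A^{-1}A_+).
\end{equation}

\begin{lemma}\label{lem:step}
If $\xi$ satisfies \eqref{eq:mgf} with cost $c(H)$, then for every deterministic $z$,
\[
\E\exp\Big(\tfrac12\norm{z+L^*\xi}^2_{A_+^{-1}}\Big)\le\exp\Big(\tfrac12\norm z_{A^{-1}}^2+\tfrac12c(H)\Big).
\]
\end{lemma}
\begin{proof}
With $g=LA_+^{-1}z$, we have $\norm{z+L^*\xi}^2_{A_+^{-1}}=\norm z^2_{A_+^{-1}}+2\ip{g,\xi}+\norm\xi_H^2$.
Apply \eqref{eq:mgf}, and note that $\norm z^2_{A_+^{-1}}+\norm g^2_{(I-H)^{-1}}=\norm z^2_{A^{-1}}$ by \eqref{eq:wood}.
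\end{proof}

\begin{proposition}\label{prop:hs}
Let $\Gamma_n=\sum_{i\le n}c_i(L_iA_i^{-1}L_i^*)$ be finite.
With probability at least $1-\delta$, it holds for all $n$ that $\norm{U_n}_\Hs^2\le\lambda^{-1}\norm{M_0}_\Hs^2+\Gamma_n+\ell$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:step}, $\exp(\frac12\norm{U_n}_\Hs^2-\frac12\Gamma_n)$ is a nonnegative supermartingale.
Apply Ville's inequality.
\end{proof}

\subsection{Noise bound for the top singular values}

We now assume that $\Hs=\tilde\Hs\otimes\V$, that $\G=\tilde\G\otimes\V$ with $\dim\tilde\G=m<\infty$, and that $L_n=\tilde L_n\otimes I$.
We also assume that $c_n(H_0\otimes I)=-\nu\ln\det(I-H_0)$.
Let $V_n=\sum_{i\le n}\tilde L_i^*\tilde L_i$, which has finite rank, and $\gamma_n=\ln\det(I+V_n/\lambda)$.
Then $U_n=(\lambda I+V_n)^{-1/2}M_n$ is an operator from $\V$ to $\tilde\Hs$.

Let $\phi(t)=t-\nu-\nu\ln(t/\nu)\ge0$ for $t>0$.
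For $B\in\R^m\otimes\V$, define
\begin{equation}\label{eq:F}
F(B)=\inf_{u\succ0}\ \exp\Big(\tfrac12\tr(u^{-1}BB^*)+\tfrac12\tr\phi(u)\Big),
\end{equation}
where $u$ ranges over positive definite $m\times m$ matrices.
The function $F$ is upper semicontinuous, hence measurable, and $F(0)=1$.

\begin{lemma}\label{lem:F}
Let $B\in\R^m\otimes\V$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\xi$ satisfies \eqref{eq:mgf} with the cost above and $C:\R^m\to\tilde\G$ is linear, then
\[\E F(B+C^*\xi)\le F(B)\exp\big(\tfrac12\norm C_2^2\big).\]
\item If $\theta\in[0,1)$ and $W\in\R^m\otimes\V$ satisfies $WW^*\preceq\theta I$, then $F(B)\ge(1-\theta)^{m\nu/2}\exp\ip{W,B}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $u\succ0$, and bound the infimum defining $F(B+C^*\xi)$ by its value at $u_+=u+C^*C$.
Lemma~\ref{lem:step} with $A=u\otimes I$ and $L=C\otimes I$, together with \eqref{eq:det} for $u$ and $C$, gives
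\[
\E F(B+C^*\xi)\le\exp\Big(\tfrac12\tr(u^{-1}BB^*)+\tfrac\nu2\ln\frac{\det u_+}{\det u}+\tfrac12\tr\phi(u_+)\Big).
\]
By the definition of $\phi$, we have $\tr\phi(u_+)+\nu\ln(\det u_+/\det u)=\tr\phi(u)+\norm C_2^2$.
Take the infimum over $u$.

(b) Expanding $\norm{u^{-1/2}B-u^{1/2}W}_2^2\ge0$ gives $\tr(u^{-1}BB^*)\ge2\ip{W,B}-\theta\tr u$.
Moreover, $\min_{t>0}\{\phi(t)-\theta t\}=\nu\ln(1-\theta)$.
Apply this to each eigenvalue of $u$.
\end{proof}

\begin{theorem}\label{thm:sn}
If $M_0=0$, then with probability at least $1-\delta$,
\[
\psi_{m\nu}\big(\norm{U_n}_{(m)}^2\big)\le m\gamma_n+\ell\qquad\text{for all }n.
\]
If $m=1$ and $\norm{M_0}_2^2\le\lambda s$, then with probability at least $1-\delta$,
\[
\psi_\nu\big(\norm{U_n}^2\big)\le\psi_\nu(s)+\gamma_n+\ell+1+\ln(1+s)\qquad\text{for all }n.
\]
\end{theorem}
\begin{proof}
For a linear map $h:\R^m\to\tilde\Hs$ with columns $h_1,\dots,h_m$, let
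\[
G_n(h)=F(h^*M_n)\exp\Big(-\frac12\sum_{j=1}^m\norm{h_j}_{V_n}^2\Big).
\]
Since $h^*M_n=h^*M_{n-1}+(\tilde L_nh)^*\xi_n$, Lemma~\ref{lem:F}(a) shows that $G_n(h)$ is a nonnegative supermartingale.
Let $P_d\uparrow I$ be finite-rank orthogonal projections on $\tilde\Hs$.
Let $G_n^d$ be the integral of $G_n(h)$ over independent $h_j\sim\Normal(0,\lambda^{-1}P_d)$, and set $\bar G_n=\liminf_dG_n^d$.
Tonelli's theorem and the conditional Fatou lemma give $\E[\bar G_n\mid\F_{n-1}]\le\bar G_{n-1}$.

We bound $\bar G_n$ from below for a fixed outcome.
Choose orthonormal $v_1,\dots,v_m\in\V$, padded with zeros if $\dim\V<m$, such that $\sum_j\norm{U_nv_j}^2=\norm{U_n}_{(m)}^2$.
Let $\theta\in[0,1)$, and let $W$ have rows $\sqrt\theta\,v_j$.
Then $\ip{W,h^*M_n}=\sqrt\theta\sum_j\ip{h_j,M_nv_j}$.
Lemma~\ref{lem:F}(b) and a Gaussian integration in each $h_j$ yield
\[
G_n^d\ge(1-\theta)^{m\nu/2}\det(I+\lambda^{-1}P_dV_nP_d)^{-m/2}\exp\Big(\frac\theta2\sum_{j=1}^m\norm{P_dM_nv_j}^2_{(\lambda I+P_dV_nP_d)^{-1}}\Big).
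\]
As $V_n$ has finite rank, $P_dV_nP_d\to V_n$ in trace norm.
Letting $d\to\infty$ and then optimizing over $\theta$ with \eqref{eq:psi}, we find
\[
2\ln\bar G_n\ge\psi_{m\nu}\big(\norm{U_n}^2_{(m)}\big)-m\gamma_n .
\]

By Ville's inequality, it remains to bound the deterministic number $\bar G_0$.
If $M_0=0$, then $\bar G_0=1$.
In the second case, $\norm{h^*M_0}_2^2$ is distributed as $\sum_js_j\zeta_j^2$, with independent standard Gaussian $\zeta_j$ and $s_j\ge0$ such that $\sum_js_j\le s$.
Choose $u=\max\{\nu,s+1\}$ in \eqref{eq:F}, so that $\phi(u)=\psi_\nu(s+1)\le\psi_\nu(s)+1$.
Then
\[
2\ln G_0^d\le\phi(u)-\sum_j\ln(1-s_j/u)\le\phi(u)-\ln(1-s/u)\le\psi_\nu(s)+1+\ln(1+s).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $\Hs=\Hs_K$, $L_n=L_{X_n}$, $\xi_n=(Y_n-f(X_n))/\rho$, and $\F_n=\sigma(X_{:n+1},Y_{:n})$.
The two definitions of $\gamma_n$ agree by Sylvester's identity.
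We have $\norm{L_xA_n^{-1/2}}=\sigma_n(x)/\sqrt\lambda$.
For a UBD kernel with block size $m$, the operator $L_xA_n^{-1/2}$ is left multiplication by an operator of rank at most $m$.
Hence,
\begin{equation}\label{eq:eval}
\norm{L_xA_n^{-1}M_n}\le\frac{\sigma_n(x)}{\sqrt\lambda}\cdot\begin{cases}\norm{U_n}_\Hs&\text{for every kernel},\\ \norm{U_n}_{(m)}&\text{for block size }m.\end{cases}
\end{equation}

\emph{Cases~\ref{c:diag} and~\ref{c:any}.}
With $M_0=-\lambda f/\rho$, we have $f_n-f=\rho A_n^{-1}M_n$ and $\norm{M_0}_\Hs^2\le\lambda s$.
Combine \eqref{eq:eval} with the second part of Theorem~\ref{thm:sn} or with Proposition~\ref{prop:hs}, respectively.
For UBD kernels and noise of type $(\rho,\nu)$, \eqref{eq:det} shows that the $i$-th term of $\Gamma_n$ is $\nu(\gamma_i-\gamma_{i-1})$.
Under Lemma~\ref{lem:noise}(b), \eqref{eq:wood} shows that it is $\nu\ln(1+\sigma^2_{i-1}(X_i)/\lambda)$.

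\emph{Case~\ref{c:block}.}
With $M_0=0$, the error $f_n(x)-f(x)$ is the sum of $\rho L_xA_n^{-1}M_n$ and of the error of KRR on noiseless data.
The former is bounded by \eqref{eq:eval} and the first part of Theorem~\ref{thm:sn}.
The latter is $-\lambda L_xA_n^{-1}f$, whose norm is at most $S\sigma_n(x)$ because $A_n\succeq\lambda I$.
Under the weaker assumption for $m=1$, the inner product of the noiseless error with $g\in\G$ is the noiseless error of scalar KRR for the target $\ip{g,f(\cdot)}$.
By the same estimate, it is at most $S\norm g\sigma_n(x)$, which gives the same bound.

\emph{Independent pairs.}
Given $X_{:N}$, the outputs $Y_1,\dots,Y_N$ are independent with laws $p(\cdot,X_i)$, and $\Lambda=2\lambda I+V_N$ is deterministic.
Apply the first part of Theorem~\ref{thm:sn} conditionally, with regularization coefficient $1$ and sampling operators $\tilde L_i\Lambda^{-1/2}$ for $i\le N$.
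The log-determinant at time $N$ is $\ln\det(I+\Lambda^{-1}V_N)\le\tr(\Lambda^{-1}V_N)\le d_N$.
Since $\Lambda+V_N=2(\lambda I+V_N)$, the normalized martingale has the singular values of $U_N/\sqrt2$.
Arguing as in Case~\ref{c:block} gives \eqref{eq:beta4}. \qed

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Setup and goal}

In the setting of Theorem~\ref{thm:sharp}, we identify $f$ with a $2\times\nu$ matrix through $f(x)=f^\top x$, and write $\psi=\psi_\nu$.
At any time $n$, let
\[
A=\lambda I+\sum_{i\le n}X_iX_i^\top,\qquad M=-\frac\lambda\rho f+\sum_{i\le n}X_i\xi_i^\top .
\]
We maintain a factorization $A=TT^\top$ and the \emph{state} $U=T^{-1}M$.
Since $f_n(x)-f(x)=\rho U^\top T^{-1}x$ and $\sigma_n(x)=\sqrt\lambda\norm{T^{-1}x}$,
\begin{equation}\label{eq:ratio}
\max_{x\ne0}\frac{\norm{f_n(x)-f(x)}}{\sigma_n(x)}=\frac\rho{\sqrt\lambda}\norm U .
\end{equation}
Initially, $T=\sqrt\lambda I$.
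We choose $f$ so that the first row of $U$ has squared norm $s$ and the second row vanishes.
The design uses two moves.

A \emph{rotation} replaces $(T,U)$ by $(TO^\top,OU)$ for an orthogonal matrix $O$, and takes no sample.
A \emph{refresh} of row $j$ with parameter $h\in(0,1)$ samples at $x=\sqrt{h/(1-h)}\,Te_j$ and multiplies the $j$-th column of $T$ by $(1-h)^{-1/2}$.
It leaves the other row of $U$ unchanged, and replaces row $j$, say $w$, by
\[
\sqrt{1-h}\,w+\sqrt h\,\xi,\qquad\xi\sim\Normal(0,I_\nu)\text{ independent of the past}.
\]
It increases $\ln\det(A/\lambda)$ by $-\ln(1-h)$, which we call its \emph{price}.

The point $x$ may lie outside the disc.
However, if the total price is at most $\gamma$, then $\norm x^2\le\norm{A+xx^\top}\le\lambda e^\gamma$.
Taking $n_0=\lceil\lambda e^\gamma\rceil$ samples at $x/\sqrt{n_0}\in\X$ has the same effect as one sample at $x$.
It thus suffices to make $\norm U$ large with a deterministic number of moves of total price $\gamma$.

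\subsection{Raising the top singular value}

\begin{lemma}\label{lem:ratchet}
Let $\eta\in(0,1)$ and $0\le a<b$ with $b\ge1$, and assume that $t:=(b-a)(\psi'(b)+\eta)\ge8/\eta$.
There is a strategy with a deterministic number of moves and total price $t$ which, from any state with $\norm U^2\ge a$, ends with $\norm U^2\ge b$ with probability at least $1-17/(\eta^2t)$.
\end{lemma}
\begin{proof}
We play $J$ rounds with $h=1-e^{-t/J}$.
Let $y_n\ge d_n$ be the eigenvalues of $UU^\top$ after round $n$.
In round $n$, rotate so that the first row is $\sqrt{y_{n-1}}\,\bar u$ for a unit vector $\bar u$, and the second row $w_{n-1}$ is orthogonal to $\bar u$ with $\norm{w_{n-1}}^2=d_{n-1}$.
Then refresh the second row, with noise $\xi_n$.

Let $z_n=\ip{\bar u,\xi_n}$, and let $r_n$ be the squared norm of the component of the new second row orthogonal to $\bar u$.
The new matrix $UU^\top$ is
\[
\begin{pmatrix}y_{n-1}&\sqrt{hy_{n-1}}\,z_n\\ \sqrt{hy_{n-1}}\,z_n&r_n+hz_n^2\end{pmatrix}.
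\]
Its top eigenvalue satisfies $y_n\ge\max\{y_{n-1},r_n+hz_n^2\}>0$ almost surely, and its characteristic equation reads $(y_n-y_{n-1})(y_n-r_n)=hz_n^2y_n$.
On the failure event $E=\{y_J<b\}$, all $y_n$ are below $b$, so $hz_n^2\le(y_n-y_{n-1})(1-r_n/b)$.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\Big(\sum_nhz_n^2\Big)^2\le(b-a)\sum_nhz_n^2\Big(1-\frac{r_n}b\Big)\qquad\text{on }E.
\end{equation}

Let $J\to\infty$ with all other parameters fixed.
We write $o_P(1)$ for terms that vanish in probability, uniformly in the initial state.
The $z_n$ are standard Gaussian given the past, and $Jh\to t$.
Hence, $\sum hz_n^2=t+o_P(1)$ and $\sum h\norm{\xi_n}^2=\nu t+o_P(1)$.
The martingale sum $\sum h(z_n^2-1)\min\{d_{n-1},b\}$ has variance at most $2b^2Jh^2\to0$.
On $E$, we also have $\max_n|\sqrt{r_n}-\sqrt{d_{n-1}}|\le h\sqrt b+\sqrt h\max_n\norm{\xi_n}=o_P(1)$.
Therefore, \eqref{eq:cs} becomes
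\begin{equation}\label{eq:cs2}
t^2\le(b-a)\Big(t-\frac1b\sum_nhd_{n-1}\Big)+o_P(1)\qquad\text{on }E.
\end{equation}

Let $W=2\sqrt{h(1-h)}\sum_n\ip{w_{n-1},\xi_n}\mathbf 1\{d_{n-1}\le b\}$, which satisfies $\E W^2\le4bt$.
Summing the increments of $\tr(UU^\top)$ gives, on $E$,
\[
2b\ge(y_J+d_J)-(y_0+d_0)=\sum_nh\norm{\xi_n}^2-\sum_nhd_{n-1}+W .
\]
We insert this in \eqref{eq:cs2} and divide by $t(b-a)$, obtaining
\[
\psi'(b)+\eta\le1-\frac\nu b+\frac2t+\frac{|W|}{bt}+o_P(1)\qquad\text{on }E.
\]
Since $\psi'(b)\ge1-\nu/b$ and $2/t\le\eta/4$, Chebyshev's inequality yields
\[
\Pbb[E]\le\Pbb\big[|W|\ge\eta bt/2\big]+o(1)\le\frac{16}{\eta^2bt}+o(1).
\]
Taking $J$ large enough concludes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

It suffices to show that the conclusion holds eventually along any sequence of parameters with $\gamma\to\infty$.
All limits refer to such a sequence.
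Let $Q=\lambda\beta_N^2/\rho^2$, with $\beta_N$ given by \eqref{eq:beta1} for $\gamma_N=\gamma$.
Then
\begin{equation}\label{eq:Q}
\psi(Q)=\psi(s)+\gamma+\ell+1+\ln(1+s),\qquad Q\ge\max\{s,\ \nu+\psi(Q)\}.
\end{equation}
In particular, $Q\to\infty$, $\ell\le Q$, and $1+\ln(1+s)=o(Q)$.
Fix $\eta=(\varepsilon^2/128)^2$ and $b=(1-\varepsilon)Q$.
By \eqref{eq:ratio}, we only need to reach $\norm U^2\ge b$ with probability larger than $\delta$.

\paragraph{Step 1: reaching the typical level}
Let $u$ denote the first row.
If $s<\nu$, we refresh it with $h=1-\eta$, at price $\ln(1/\eta)$.
Then $\norm u^2$ has mean at least $(1-\eta)\nu$ and variance at most $6Q$.
If $s\ge\nu$, we do nothing.
In both cases, with probability $1-o(1)$,
\begin{equation}\label{eq:step1}
\norm u^2\ge y_0-3\eta Q,\qquad\text{where }y_0:=\max\{s,\nu\}+\eta Q.
\end{equation}

\paragraph{Step 2: one large deviation}
Define $y_1>y_0$ by $\psi(y_1)=\psi(y_0)+(1-\eta)\ell$.
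Then $\psi(y_1)\le\psi(Q)+\eta Q$, so $y_1\le4Q$ by \eqref{eq:q} and \eqref{eq:Q}.
We refresh the first row with $h=(y_1-y_0)/(y_1-\nu)$.
Since $1-h=(y_0-\nu)/(y_1-\nu)\ge\eta/4$, the price is at most $\ln(4/\eta)$.

Condition on a row $u$ satisfying \eqref{eq:step1}, and write $u=\norm u\bar u$ with $\bar u$ a unit vector.
Let $\Qbb$ be the law under which the noise of this refresh is $\Normal(\mu\bar u,vI_\nu)$, where
\[
v=\frac{y_1}{y_0}\le\frac4\eta,\qquad\mu=\sqrt{\frac{(y_0-\nu)(y_1-y_0)}{y_0}} .
\]
Its divergence from the true law is
\[
\mathrm{KL}(\Qbb\,\|\,\Pbb)=\tfrac12\mu^2+\tfrac\nu2(v-1-\ln v)=\tfrac12\big(\psi(y_1)-\psi(y_0)\big)=(1-\eta)\ln(1/\delta).
\]
The new row $u'$ satisfies $\E_\Qbb\norm{u'}^2=(\sqrt{1-h}\,\norm u+\sqrt h\,\mu)^2+hv\nu$.
At $\norm u^2=y_0$, this equals $v\big((1-h)y_1+h\nu\big)=y_1$.
Its square root is a nondecreasing $1$-Lipschitz function of $\norm u$, and is thus at least $\sqrt{y_1}-\sqrt{3\eta Q}$ by \eqref{eq:step1}.
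By the Gaussian Poincar\'e inequality, $\norm{u'}$ has variance at most $4/\eta$ under $\Qbb$.
Hence, $\norm{u'}\ge\sqrt{y_1}-2\sqrt{\eta Q}$ with $\Qbb$-probability $1-o(1)$, uniformly in $u$.
As $y_1\le4Q$, the event
\[
E=\{\norm{u'}^2\ge a\},\qquad a:=\max\{y_1-8\sqrt\eta\,Q,\ 0\},
\]
satisfies $\Qbb[E]=1-o(1)$.

By the data processing inequality, $\Qbb[E]\ln(1/\Pbb[E])$ is at most $\mathrm{KL}(\Qbb\,\|\,\Pbb)$ plus the binary entropy of $\Qbb[E]$, which is $o(1)$.
Since $\delta\le\frac12$, the conditional probability of $E$ eventually satisfies
\begin{equation}\label{eq:step2}
\Pbb[E]\ge\delta^{1-\eta/2}\ge2^{\eta/2}\delta .
\end{equation}
Moreover, $\psi$ is $1$-Lipschitz, so \eqref{eq:Q} eventually gives
\begin{equation}\label{eq:a}
\psi(a)\ge\psi(s)+(1-\eta)\ell-8\sqrt\eta\,Q\ge\psi(Q)-\gamma-10\sqrt\eta\,Q .
\end{equation}

\paragraph{Step 3: spending the log-determinant}
The price so far is at most $\ln(4/\eta^2)$, which is eventually below $\gamma$.
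If $a\ge b$, we skip this step.
Otherwise, $\nu\le y_1\le b+8\sqrt\eta\,Q\le(1-\varepsilon/2)Q$, and thus
\begin{equation}\label{eq:slack}
\psi(Q)-\psi(b)\ge\int_{(1-\varepsilon/2)Q}^Q\frac{y-\nu}Q\,\mathrm dy\ge\frac{\varepsilon^2}8Q=16\sqrt\eta\,Q .
\end{equation}
Let $b_j=a+j\eta Q$ and $j_0=\lceil(b-a)/(\eta Q)\rceil\le2/\eta$.
We run the strategies of Lemma~\ref{lem:ratchet} for the pairs $(b_{j-1},b_j)$, $j=1,\dots,j_0$, in turn.
Their prices $t_j=\eta Q(\psi'(b_j)+\eta)$ are at least $\eta^2Q\to\infty$.
Given the success of the first two steps, they therefore all succeed with probability $1-o(1)$, and then $\norm U^2\ge b$.
By the convexity of $\psi$, \eqref{eq:a}, and \eqref{eq:slack},
\[
\sum_{j\le j_0}t_j\le\psi(b_{j_0+1})-\psi(b_1)+2\eta Q\le\psi(b)-\psi(a)+4\eta Q\le\gamma-2\sqrt\eta\,Q .
\]
The total price is deterministic and eventually below $\gamma$.

Finally, we rotate so that the first row has norm $\norm U$, and spend the remaining price on one refresh of the second row.
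This does not decrease $\norm U$.
The total price is now $\gamma$, and by \eqref{eq:step1} and \eqref{eq:step2}, eventually
\[
\Pbb\big[\norm U^2\ge b\big]\ge(1-o(1))\,2^{\eta/2}\delta>\delta .
\]
This completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:order}}

Let $N=\lfloor\gamma\rfloor\ge\gamma/2$, $\X=\R^{m\times(N+1)}$, $K_0(x,x')=xx'^\top$, and $\V=\R^\nu$.
The noise is Gaussian with covariance $\rho^2I$ on $\R^m\otimes\R^\nu$, and has type $(\rho,\nu)$ by Lemma~\ref{lem:noise}(a).
The elements of $\Hs_K$ are the maps $x\mapsto xf$ with $f\in\R^{(N+1)\times\nu}$.
Take $f$ of norm $S$ supported on the last row, and $X_i=\sqrt{\lambda(e^{\gamma/N}-1)}\,e_1e_i^\top$ for $i\le N$.
Then $\gamma_N=\gamma$.

Define $U_N$ as in Appendix~\ref{app:upper}, with $M_0=-\lambda f/\rho$.
Its last row has squared norm $s$.
Its other entries are independent centered Gaussians of variance $1-e^{-\gamma/N}\ge\frac12$.
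The matrix $x(\lambda I+V_N)^{-1/2}$ ranges over all of $\R^{m\times(N+1)}$, so the second bound in \eqref{eq:eval} is attained at some $x\neq0$.
A valid $\beta_N$ therefore makes $\lambda\beta_N^2/\rho^2$ at least the $(1-\delta)$-quantile of $\norm{U_N}_{(m)}^2$.

Now, $\norm{U_N}_{(m)}^2$ dominates the sum of squares of any submatrix with at most $m$ rows or at most $m$ columns.
It is thus at least $s$, and at least half of a chi-square variable with
\[
r=\max\big\{\min(m,N)\,\nu,\ \min(m,\nu)\,N\big\}\ge\tfrac14\min\{\nu\gamma,\ m(\nu+\gamma)\}
\]
degrees of freedom.
For $\delta\le\frac12$, the $(1-\delta)$-quantile of $\chi^2_r$ is at least the median of $\chi_r^2$ and at least the $(1-\delta)$-quantile of $\chi_1^2$.
These are bounded below by universal multiples of $r$ and $\ell$, respectively, which proves the claim. \qed

\end{document}
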